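# THE CRITICAL COUPLING FOR SYSTEMS OF VARIATIONAL INCLUSIONS IN LEBESGUE SPACES WITH UNEQUAL EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two coupled Lipschitz, strongly accretive variational inclusions in real Banach spaces $E_1,E_2$. The contraction method solves such a system when its loop gain is less than 1. Assuming that the coupling is bounded, we estimate the critical gain $\Gamma(E_1,E_2)$ beyond which existence can fail.

For $1<p<q<\infty$ we prove that $\Gamma(\ell_p,\ell_q)-1$ is comparable to $1-p/q$, with absolute constants. We also prove that $\Gamma(\ell_p,\ell_q)=2-p/q+o(1)$ as $p\to\infty$, uniformly in $q>p$. The upper bound comes from explicit systems that do not even have approximate solutions. Both bounds extend to cycles of $n$ inclusions.

Further, for infinite-dimensional spaces $L_p(\mu)$, $L_q(\nu)$ with $1<p,q<\infty$, the critical gain equals 1 if and only if $p=q$. Finally, $\Gamma(\ell_2,L_q[0,1])-1$ is comparable to $(1/q-1/2)^2$.

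**Keywords:** System of variational inclusions; strongly accretive mapping; critical gain; measure of noncompactness; Pitt's theorem; minimal displacement.

**AMS Subject Classifications:** 47J22, 47H08, 47H10, 46B80

## 1. Introduction

Systems of variational inclusions are commonly solved by turning them into a contraction on a product space. Khan [11] does this for two inclusions whose unknowns lie in different uniformly smooth spaces, the spaces $\ell_q$ and $L_q$ being his examples. His proof reduces the problem to the form
$$0\in F(x,y)+M(x),\qquad 0\in G(x,y)+N(y). \tag{1}$$
Here $M,N$ are $m$-accretive. The Lipschitz mappings $F,G$ are strongly accretive in their own variables, with constants $\alpha_1,\alpha_2$. Their Lipschitz constants in the other variables will be called $\sigma_1,\sigma_2$.

Theorem 1 of [11] asks for step sizes $\rho_1,\rho_2$ such that $l_1+\rho_2\sigma_2<1$ and $l_2+\rho_1\sigma_1<1$, where $l_i$ bounds the Lipschitz constant of a forward step. Any bound valid for the whole class satisfies $l_i\ge1-\rho_i\alpha_i$. The condition therefore forces the *gain* $\gamma=\sigma_1\sigma_2/(\alpha_1\alpha_2)$ to be less than 1.

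Without a further hypothesis one cannot reach $\gamma=1$, as the scalar system $x-y=1$, $y-x=0$ shows. Suppose then that the coupling is bounded, that is, $F(0,\cdot)$ and $G(\cdot,0)$ have bounded ranges. Uniqueness can still fail at $\gamma=1$, so we ask only for existence.

In finite dimensions Brouwer's theorem allows every gain. In uniformly convex spaces the Browder–Göhde–Kirk theorem [6] allows $\gamma\le1$. The known counterexamples suggest that nothing more is possible. Kakutani's construction [10], see also [6], gives fixed-point-free self-maps of the Hilbert ball with Lipschitz constant $1+\varepsilon$. Lin and Sternfeld [12] showed that every noncompact closed convex set has a Lipschitz self-map without approximate fixed points. For product spaces, Ćwiszewski and Kryszewski [4] recently gave a fixed-point-free map whose matrix of Lipschitz constants has spectral radius $1+\varepsilon$.

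These examples are not required to pass through two spaces with different exponents. For linear maps this requirement matters, since by Pitt's theorem [14] every bounded operator $\ell_q\to\ell_p$ with $p<q$ is compact. Lipschitz maps $\ell_q\to\ell_p$ need not be compact, although the approximate midpoint method [2, Section 7.2] restricts them.

The closest quantitative fact known to us is that the separation measure of noncompactness in $\ell_p$ is $2^{1/p}$ times the Hausdorff measure [1]. Together with Darbo's theorem, it gives existence for $\gamma<2^{1/p-1/q}$. This number tends to 1 as $p\to\infty$.

We show that the true threshold is asymptotically $2-p/q$. Section 2 reduces the problem to one about compositions of Lipschitz maps. Section 3 proves a quantitative nonlinear form of Pitt's theorem and constructs asymptotically matching unsolvable systems. Since [11] proposes an extension to $n$ inclusions, we treat cyclic systems of any length there. Section 4 shows that, among infinite-dimensional reflexive Lebesgue spaces, the threshold exceeds 1 exactly when the two exponents differ. It also determines the order of the excess for $(\ell_2,L_q[0,1])$.

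## 2. Cyclic System of Variational Inclusions

All spaces are real, all Lebesgue exponents lie in $(1,\infty)$, and $q'=q/(q-1)$. We write $J$ for the normalized duality mapping and $(e_j)$ for the unit vectors.

Let $n\ge2$. Let $E_1,\dots,E_n$ be Banach spaces, each $s$-uniformly smooth for some $s>1$. Indices are taken modulo $n$. We consider the cyclic system of variational inclusions (CSVI): find $x_i\in E_i$ such that
$$0\in F_i(x_i,x_{i-1})+M_i(x_i),\qquad i=1,\dots,n. \tag{2}$$
Here $M_i$ is $m$-accretive, and $F_i:E_i\times E_{i-1}\to E_i$ satisfies, with $\alpha_i>0$,
$$\langle F_i(x,y)-F_i(x',y),J(x-x')\rangle\ge\alpha_i\|x-x'\|^2,$$
$$\|F_i(x,y)-F_i(x',y')\|\le\beta_i\|x-x'\|+\sigma_i\|y-y'\|.$$
For $n=2$ this is (1).

**Definition 1.** The *gain* of CSVI (2) is $\gamma=\prod_i\sigma_i/\alpha_i$. The system has *bounded coupling* if every $F_i(0,\cdot)$ has bounded range. The *critical gain* $\Gamma(E_1,\dots,E_n)$ is the infimum of the gains of unsolvable systems with bounded coupling.

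**Definition 2** [1]. The *Hausdorff measure of noncompactness* $\chi(A)$ of a bounded set $A$ is the infimum of those $r$ for which finitely many balls of radius $r$ cover $A$.

The measure $\chi$ is subadditive and is unchanged by taking closed convex hulls. An everywhere defined Lipschitz map $T$ satisfies $\chi(TA)\le\operatorname{Lip}(T)\chi(A)$. Darbo's theorem [1] states that a continuous self-map $R$ of a nonempty bounded closed convex set has a fixed point if $\chi(RA)\le k\chi(A)$ for all subsets $A$ and some $k<1$.

**Lemma 1.** *Let $E$ be a normed space and $a,\varepsilon>0$. There is a $(1+\varepsilon)$-Lipschitz map $\psi(x)=h(\|x\|)x$, with $0\le h\le1$, which has bounded range and is the identity for $\|x\|\le a$.*

**Proof.** Put $h=1$ on $[0,a]$ and $h(t)=(1-\varepsilon\log(t/a))_+$ for $t>a$. If $0<\|x\|\le\|y\|$, then
$$\|\psi x-\psi y\|\le\|x-y\|+\varepsilon\|x\|\log\frac{\|y\|}{\|x\|}\le(1+\varepsilon)\|x-y\|.\qquad∎$$

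We call such a map a *cutoff*.

**Lemma 2.** *$\Gamma(E_1,\dots,E_n)$ is the infimum of $\prod_i\operatorname{Lip}(T_i)$ over all Lipschitz maps $T_i:E_{i-1}\to E_i$ for which $R=T_n\circ\dots\circ T_1$ has bounded range and no fixed point. In particular, $\Gamma\ge1$.*

*If such maps satisfy $\inf_x\|x-Rx\|>0$, then there are systems with bounded coupling and gain arbitrarily close to $\prod_i\operatorname{Lip}(T_i)$ for which*
$$M_1=0,\ \dots,\ M_n=0,\qquad \inf_{x_1,\dots,x_n}\max_i\|F_i(x_i,x_{i-1})\|>0. \tag{3}$$

**Proof.** Take a system with bounded coupling. By Xu's inequality [16], the $s$-th power of the Lipschitz constant of $x\mapsto x-\rho F_i(x,y)$ is at most $1-s\rho\alpha_i+c_s\rho^s\beta_i^s$. This is less than 1 for small $\rho>0$. Since $(I+\rho M_i)^{-1}$ is nonexpansive, the inclusion $0\in F_i(x,y)+M_i(x)$ has a unique solution $x=T_iy$. Accretivity gives
$$\alpha_i\|T_iy-T_iy'\|\le\|F_i(T_iy',y)-F_i(T_iy',y')\|.$$
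Hence $\operatorname{Lip}(T_i)\le\sigma_i/\alpha_i$. Taking $y'=0$ shows that $T_i$ has bounded range. The solutions of (2) correspond to the fixed points of $R$.

Conversely, let the maps $T_i$ be given. Choose a cutoff $\psi_0$ that is the identity on the 1-neighbourhood of the range of $R$. Successively put $\tilde T_i=T_i\psi_{i-1}$ and, for $i<n$, choose a cutoff $\psi_i$ that is the identity on the bounded range of $\tilde T_i$. Then $\tilde T_n\cdots\tilde T_1=R\psi_0$. Moreover, $R\psi_0x=Rx$ whenever $\|x-R\psi_0x\|<1$.

Take $F_i(x,y)=x-\tilde T_iy$ and $M_i=0$. The gain is at most $(1+\varepsilon)^n\prod_i\operatorname{Lip}(T_i)$. Also $\|x_n-R\psi_0x_n\|$ is bounded by a constant times $\max_i\|F_i(x_i,x_{i-1})\|$. Both assertions follow. ∎

## 3. Systems in Sequence Spaces

For $1<p<q<\infty$ put
$$\delta=\frac1p-\frac1q,\qquad \tau=1-\frac pq=p\delta .$$
The following numbers depend only on $q$:
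$$\eta=q^{-2},\qquad\theta=1-\eta,\qquad b=\eta^{1/(q-1)},\qquad r=(\theta/2)^{1/(q-1)},$$
$$w=\frac{\theta(b+r)}{1+b},\qquad Q=\frac{b\theta(1-r)}{(1+b)(1-\theta r)}.$$
With $d=2^{-\delta}$ and $D=1-Q(1-d)/(1-wd)$, define
$$\Lambda_-(p,q)=\max\{2^\delta,D^{-1}\},\qquad \Lambda_+(p,q)=\Big(1+\frac{p+1}{p}\,\tau\Big)(2p+2)^\delta. \tag{4}$$
We shall see in Section 3.3 that both numbers are close to $1+\tau$ when $p$ is large.

When $E_i=\ell_{q_i}$, we call $i$ a *descent* if $q_i<q_{i-1}$. We denote by $\Pi_\pm$ the product of $\Lambda_\pm(q_i,q_{i-1})$ over all descents, an empty product being 1.

### 3.1. Existence of solution of CSVI

The main estimate concerns maps that rescale the unit vectors. We follow such a map along a polygonal path on which larger and larger groups of coordinates become equal.

**Lemma 3.** *Let $p<q$ and $s,\lambda\ge0$. Suppose that for every $N$ there is a $\lambda$-Lipschitz map $V:\ell_q^N\to\ell_p^N$ with $Ve_j=se_j$ for $j\le N$. Then $\lambda\ge\Lambda_-(p,q)s$.*

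**Proof.** Comparing $e_1$ with $e_2$ gives $\lambda\ge2^\delta s$. It remains to prove $s\le\lambda D$.

For $j\ge1$ let $I_j=\{2^{j-1}+1,\dots,2^j\}$. Put
$$g=\frac{b+r}{r(1+b)}>1,\qquad t_0=0,\qquad t_k=\frac{g^{k-1}}{1+b}\quad(k\ge1).$$
Let $z_0=e_1$, and define sequences by the following table.

| | on $\{1,\dots,2^k\}$ | on $I_j$, $j>k$ |
|---|---|---|
| $f_k$ $(k\ge0)$ | $(\theta/2)^k$ | $-\eta(\theta/2)^{j-1}$ |
| $v_k$ $(k\ge0)$ | $r^k$ | $-br^{j-1}$ |
| $z_k$ $(k\ge1)$ | $t_kbr^{k-1}$ | $t_kbr^{j-1}$ |

We have $f_k\in\ell_1$ and $v_k=\operatorname{sgn}(f_k)|f_k|^{q'-1}$. Thus $v_k,z_k\in\ell_q$ and $\langle f_k,v_k\rangle=\|f_k\|_{q'}\|v_k\|_q$. The identities $t_1(1+b)=1$ and $g(1+b)=1+b/r$ give
$$z_k-z_{k+1}=(t_{k+1}-t_k)v_k. \tag{5}$$

The sequences $f_k$ and $f_{k+1}$ agree beyond the index $2^{k+1}$. Up to that index both have sum $\theta^{k+1}$. Hence
$$\langle f_k,y\rangle=\langle f_{k+1},y\rangle\quad\text{if $y$ is constant on }\{1,\dots,2^{k+1}\}. \tag{6}$$

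Let $Q_k=\langle f_k,z_k\rangle$. Then $Q_0=1$, and for $k\ge1$,
$$Q_k=t_kb\,\theta^kr^{k-1}\Big(1-\frac{\eta r}{1-\theta r}\Big)=Qw^{k-1}.$$
By (5) and (6),
$$\|f_k\|_{q'}\|z_k-z_{k+1}\|_q=\langle f_k,z_k-z_{k+1}\rangle=Q_k-Q_{k+1}.$$

The sequence $f_k$ is obtained from $f_0$ by repeating each entry $2^k$ times and multiplying by $(\theta/2)^k$. Since $\|f_0\|_{p'}\le\|f_0\|_{q'}$, it follows that $\|f_k\|_{p'}\le d^k\|f_k\|_{q'}$. Therefore
$$0<\sum_{k\ge0}\|f_k\|_{p'}\|z_k-z_{k+1}\|_q\le\sum_{k\ge0}d^k(Q_k-Q_{k+1})=D. \tag{7}$$

Now take $N=2^K$ and restrict all sequences to the first $N$ coordinates. Their norms do not increase, and (6) remains valid for $k<K$. By averaging the conjugates of $V$ under coordinate permutations, we may assume that $V$ commutes with these permutations. Then $Vz_k$ is constant on $\{1,\dots,2^k\}$ for $k\le K$. By (6) and (7),
$$s=\langle f_0,Vz_0\rangle=\sum_{k<K}\langle f_k,Vz_k-Vz_{k+1}\rangle+\langle f_K,Vz_K\rangle\le\lambda D+\langle f_K,Vz_K\rangle .$$

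By (5), the restricted vector $z_K$ has all its entries in $[0,1]$, so $\|z_K-e_1\|_q\le N^{1/q}$. The last term is thus at most
$$\theta^KN^{-1/p}(s+\lambda N^{1/q})\le\theta^K(s+\lambda).$$
Letting $K\to\infty$ gives $s\le\lambda D$. ∎

We deduce the nonlinear form of Pitt's theorem.

**Lemma 4.** *If $p<q$ and $T:\ell_q\to\ell_p$ is Lipschitz, then every bounded set $A\subset\ell_q$ satisfies*
$$\chi(TA)\le\frac{\operatorname{Lip}(T)}{\Lambda_-(p,q)}\,\chi(A).$$

**Proof.** Assume $\chi(TA)>0$. Choose $x_m\in A$ such that the part of $Tx_m$ beyond the first $m$ coordinates has norm at least $\chi(TA)-1/m$. Pass to a subsequence along which
$$x_m\rightharpoonup x,\qquad Tx_m\rightharpoonup y,\qquad\|x_m-x\|\to\rho,\qquad\|Tx_m-y\|\to s.$$
Then $s\ge\chi(TA)$, and $\rho>0$ by continuity of $T$. For each $a\in\ell_q$ we have $\|x_m-a\|^q\to\rho^q+\|x-a\|^q$. Hence $\rho\le\chi(A)$.

By a gliding hump argument, after a further extraction,
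$$x_m=x+\rho u_m+o(1),\qquad Tx_m=y+sy_m+o(1),$$
where $(u_m)$ and $(y_m)$ are sequences of disjointly supported unit vectors. Let $y_m^*$ be the norming functional of $y_m$; it has the same support as $y_m$. For fixed $N$ define $V_m:\ell_q^N\to\ell_p^N$ by
$$V_m(\xi)_i=\Big\langle y^*_{m+i},\;T\Big(x+\rho\sum_{j=1}^N\xi_ju_{m+j}\Big)-y\Big\rangle .$$
These maps are $\rho\operatorname{Lip}(T)$-Lipschitz, and $V_me_j\to se_j$. The Arzelà–Ascoli theorem provides a limit map for each $N$. Lemma 3 now gives $\Lambda_-(p,q)s\le\rho\operatorname{Lip}(T)$. ∎

**Theorem 1 (Existence).** *Let $E_i=\ell_{q_i}$. If CSVI (2) has bounded coupling and gain $\gamma<\Pi_-$, then its solution set is nonempty and compact.*

**Proof.** Let $T_i$ and $R$ be the maps attached to the system in the proof of Lemma 2. Applying Lemma 4 at each descent gives $\chi(RA)\le(\gamma/\Pi_-)\chi(A)$. Darbo's theorem, applied on a closed ball containing the range of $R$, gives a fixed point.

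The fixed point set $B$ is closed and bounded, and $RB=B$. Hence $\chi(B)=0$. The solution set is a continuous image of $B$. ∎

### 3.2. Systems without approximate solutions

Call a vector *2-sparse* if it has at most two nonzero coordinates. Call a map $P$ between sequence spaces *shrinking* if $(Px)_j$ lies between $0$ and $x_j$ for all $x$ and $j$.

**Lemma 5.** *For $p<q$ there is a shrinking map $P:\ell_q\to\ell_p$ that fixes all 2-sparse vectors and satisfies $\operatorname{Lip}(P)\le\Lambda_+(p,q)$.*

**Proof.** Put $a=(1+1/p)\delta$, $W_k=\min\{1,(2/k)^a\}$ and $m_k=W_k-W_{k+1}$. Then
$$m_1=0,\qquad\sum_km_k=1,\qquad0\le m_k\le\frac{aW_k}k,$$
and
$$\sum_kW_k^{1/\delta}\le2+\int_2^\infty(2/t)^{1+1/p}\,dt=2p+2.$$

For finitely supported $x$, let $(x_k^*)$ be the nonincreasing rearrangement of $(|x_k|)$. Define
$$(Px)_j=\operatorname{sgn}(x_j)\sum_{k\ge2}m_k\big(|x_j|-x^*_{k+1}\big)_+ .$$
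This map is shrinking and fixes the 2-sparse vectors.

On $\mathbb R^N$ the map $P$ is continuous and commutes with signed permutations. On the cone $x_1\ge\dots\ge x_N\ge0$ it agrees with the linear map
$$(Lx)_j=W_jx_j-\sum_{k\ge j}m_kx_{k+1}.$$
The dual form of Hardy's inequality [7, Theorem 331] states that $\|(\sum_{k\ge j}c_k/k)_j\|_p\le p\|c\|_p$. Combining it with Hölder's inequality, we obtain for every $h\in\mathbb R^N$
$$\|Lh\|_p\le\|(W_jh_j)_j\|_p+ap\,\|(W_kh_{k+1})_k\|_p\le(1+ap)(2p+2)^\delta\|h\|_q .$$
The constant on the right is $\Lambda_+(p,q)$.

Every segment in $\mathbb R^N$ splits into finitely many pieces, each contained in a signed permutation of this cone. Hence $P$ is $\Lambda_+(p,q)$-Lipschitz on the finitely supported vectors. Its continuous extension to $\ell_q$ has the required properties. ∎

The next lemma is a version of the construction of Lin and Sternfeld [12]. We need its values to be sparse, so we give explicit formulas. Let
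$$\Delta=\bigcup_{k\ge1}\operatorname{conv}\{0,e_k,e_{k+1}\}.$$

**Lemma 6.** *For every $q$ there is a Lipschitz map $f:\ell_q\to\Delta$ with $\inf_x\|x-f(x)\|_q>0$.*

**Proof.** Differences of 2-sparse vectors have at most four nonzero coordinates. We may therefore measure them in the $\ell_1$ norm.

Put $z_j=(x_j-\sup_{|k-j|\ge2}|x_k|)_+$. This vector is supported on at most two adjacent indices, and $x\mapsto z$ is 2-Lipschitz for the supremum norm. Hence $\pi(x)=z/\max\{1,\|z\|_1\}$ is a Lipschitz retraction onto $\Delta$.

For $\omega=k+t$, with $k\ge1$ an integer and $0\le t<1$, let $c(\omega)=(1-t)e_k+te_{k+1}$. Then
$$\min\{1,|\omega-\omega'|\}\le\|c(\omega)-c(\omega')\|_1\le2\min\{1,|\omega-\omega'|\}. \tag{8}$$
Every $x\in\Delta$ has the form $s\,c(\omega)$ with $s=\|x\|_1$. Write $[t]=\min\{1,t_+\}$, and define
$$h(x)=\Big([1-4s]+[4-\omega]\,\big[1-|1-4s|\big]\Big)e_1+[4s-1]\,c(\omega^+),$$
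where $\omega^+=\max\{1,\omega-3+4[2s-1]\}$. At $s=0$ the value is $e_1$ for every $\omega$, so $h$ is well defined.

The formula is Lipschitz in $s$, uniformly in $\omega$. For fixed $s$, replacing $\omega$ by $\omega'$ changes it by at most $12s\min\{1,|\omega-\omega'|\}$. By (8), $h$ is Lipschitz on $\Delta$.

We check that $h(x)\in\Delta$ and $\|x-h(x)\|_1\ge1/16$.

- Let $s\ge1/2$. Then $h(x)=c(\omega^+)$, so the displacement is at least $1-s$. If $s\ge15/16$, then $\omega^+\ge\omega+1/2$, and (8) gives displacement at least $1/2-1/16$.
- Let $s\le1/2$ and $\omega\le3$. Then $h(x)=e_1$, and the displacement is at least $1/2$.
- Let $s\le1/2$ and $\omega\ge3$. If $\omega\le4$, then $h(x)\in\operatorname{conv}\{0,e_1\}$. If $\omega\ge4$, then $h(x)=[1-4s]e_1+[4s-1]c(\omega-3)$, and one of the two terms vanishes. In both cases $x$ and $h(x)$ have disjoint supports, so the displacement is at least $s+[1-4s]\ge1/4$.

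Take $f=h\pi$. Since $\pi f=f$, we have $\|\pi x-h(\pi x)\|_q\le\operatorname{Lip}(\pi)\|x-f(x)\|_q$. The left side is bounded away from zero. ∎

**Theorem 2 (Nonexistence).** *Let $E_i=\ell_{q_i}$ and $\gamma>\Pi_+$. There is a CSVI with bounded coupling and gain at most $\gamma$ that satisfies (3). In particular, no sequence of iterates can have residuals tending to zero.*

**Proof.** Let $T_i$ be the map of Lemma 5 if $i$ is a descent, and the inclusion map otherwise. Let $\psi$ be a cutoff on $E_n$ that is the identity on the unit ball. The map $P=\psi T_n\cdots T_1$ is shrinking, has bounded range, and fixes the 2-sparse vectors of the unit ball.

Take $f$ from Lemma 6 on $E_n$, and take $t\in(0,1)$ with $t\operatorname{Lip}(f)<1$. Define
$$R=(I-tf)^{-1}\circ\big((1-t)P\big).$$
This map has bounded range. It is obtained from $T_n\cdots T_1$ by following $T_n$ with a map whose Lipschitz constant is at most $(1+\varepsilon)/(1-t\operatorname{Lip}f)$. Fix $t$ and $\varepsilon$ so small that the resulting product of Lipschitz constants is less than $\gamma$. By Lemma 2, it suffices to bound $\|x-Rx\|$ from below.

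Put
$$e=x-tf(x)-(1-t)Px=(I-tf)x-(I-tf)Rx .$$
Then $\|e\|\le2\|x-Rx\|$. Since $P$ is shrinking,
$$t|x_j|\le|x_j-(1-t)(Px)_j|\le tf(x)_j+|e(j)|,$$
where $e(j)$ is the $j$-th coordinate of $e$.

Let $x'_j$ be the point of $[-f(x)_j,f(x)_j]$ nearest to $x_j$. Then $\|x-x'\|\le\|e\|/t$. The vector $x'$ is 2-sparse and lies in the unit ball, so $Px'=x'$. Hence
$$\|x-Px\|\le(1+\operatorname{Lip}P)\|e\|/t.$$
Finally, $t(x-f(x))=e-(1-t)(x-Px)$. Thus $\|x-f(x)\|$ is at most a constant times $\|x-Rx\|$, and Lemma 6 gives the required lower bound. ∎

### 3.3. Size of the critical gain

**Theorem 3.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) For all $1<p<q<\infty$,*
$$\max\Big\{c,\;1-C\frac{\log 2q}{q}\Big\}\le\frac{\Gamma(\ell_p,\ell_q)-1}{1-p/q}\le1+C\frac{\log2p}{p}.$$

*(b) For all $n\ge2$ and all $q_1,\dots,q_n\in(1,\infty)$,*
$$c\sum_i\Big(1-\frac{q_i}{q_{i-1}}\Big)_+\le\log\Gamma(\ell_{q_1},\dots,\ell_{q_n})\le C\sum_i\Big(1-\frac{q_i}{q_{i-1}}\Big)_+ .$$

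*(c) For fixed $n$, as $\min_iq_i\to\infty$,*
$$\Gamma(\ell_{q_1},\dots,\ell_{q_n})=\prod_{i\ \mathrm{descent}}\Big(2-\frac{q_i}{q_{i-1}}\Big)+o(1).$$

**Proof.** Theorems 1 and 2 give $\Pi_-\le\Gamma\le\Pi_+$. All three assertions therefore follow once $(\Lambda_--1)/\tau$ satisfies the lower bound in (a) and $(\Lambda_+-1)/\tau$ satisfies the upper bound.

The upper bound follows from (4), because
$$(2p+2)^\delta=\exp\Big(\tau\,\frac{\log(2p+2)}p\Big)=1+O\Big(\tau\,\frac{\log2p}p\Big).$$

For the lower bound put $\epsilon=(\log q)/q$. As $q\to\infty$,
$$b=1+O(\epsilon),\qquad1-r=\frac{\log2}{q}\big(1+O(1/q)\big).$$
Since $1-\theta r=1-r+\eta r$ and $1-w=\eta+\theta(1-r)/(1+b)$, we get
$$Q=\frac12+O(\epsilon),\qquad1-w=\frac{\log2}{2q}\big(1+O(\epsilon)\big).$$
Also $d/(1-d)\le1/(\delta\log2)$ and $1+1/(q\delta)=1/\tau$. Consequently, uniformly in $p<q$,
$$\frac1D-1=\frac{Q}{1-Q+(1-w)d/(1-d)}\ge\frac{1-O(\epsilon)}{1+1/(q\delta)}=\tau\big(1-O(\epsilon)\big).$$
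This settles the case $q\ge q_0$, for a large absolute constant $q_0$. For $q<q_0$ use $2^\delta-1\ge\tau(\log2)/q_0$ and enlarge $C$. ∎

**Remark 1.** The critical gain depends on the orientation of the cycle. As $m\to\infty$,
$$\Gamma(\ell_m,\ell_{2m},\ell_{4m})\to\tfrac74,\qquad\Gamma(\ell_{4m},\ell_{2m},\ell_m)\to\tfrac94 .$$
By (b), for a cycle alternating between two different spaces $\ell_p$ and $\ell_q$, the critical gain grows exponentially with the length.

## 4. Systems in Function Spaces

From now on $n=2$. Every infinite-dimensional $L_p(\mu)$ contains an isometric copy of $\ell_p$ that is the range of a norm-one projection. Hence Lemma 2, Theorem 2 and (4) give, for infinite-dimensional spaces,
$$\Gamma(L_p(\mu),L_q(\nu))\le\Gamma(\ell_p,\ell_q)\le12,\qquad\Gamma(\ell_p,\ell_p)=1. \tag{9}$$
Pitt's theorem fails for $L_p[0,1]$ and $L_q[0,1]$, so existence requires a different argument.

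### 4.1. Auxiliary results

The first lemma is a case of the continuation principle for stably solvable maps due to Furi, Martelli and Vignoli [5]. We include the proof.

**Lemma 7.** *Let $R$ be a Lipschitz self-map of a Banach space $E$, with bounded range. Suppose that, for some $c>0$, we have $\chi((I-\lambda R)A)\ge c\chi(A)$ for all $\lambda\in[0,1]$ and all bounded $A$. Then $R$ has a fixed point.*

**Proof.** Call $\lambda$ *good* if $x-\lambda Rx=h(x)$ is solvable for every continuous $h:E\to E$ with relatively compact range. By Schauder's theorem, $0$ is good. Let $\lambda\in[0,1]$ be good, and let $\varepsilon>0$ satisfy $\varepsilon\operatorname{Lip}(R)<c$. We show that $\lambda+\varepsilon$ is good.

Given $h$, put $\varphi=I-\lambda R$ and $H=\varepsilon R+h$. Let $K$ be the smallest closed convex set that contains $0$ and satisfies $H(\varphi^{-1}K)\subset K$. Both $K$ and $\varphi^{-1}K$ are bounded. By minimality, $K$ is the closed convex hull of $\{0\}\cup H(\varphi^{-1}K)$. Hence
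$$\chi(K)\le\varepsilon\operatorname{Lip}(R)\,\chi(\varphi^{-1}K)\le c^{-1}\varepsilon\operatorname{Lip}(R)\,\chi(K),$$
and $K$ is compact.

Let $\pi$ be a continuous retraction onto $K$. Since $\lambda$ is good, $\varphi(x)=\pi H(x)$ for some $x$. Then $x\in\varphi^{-1}K$, so $H(x)\in K$ and $\varphi(x)=H(x)$. Thus $\lambda+\varepsilon$ is good. After finitely many steps, $1$ is good, and we take $h=0$. ∎

**Lemma 8.** *Suppose $\Gamma=\Gamma(E_1,E_2)<\infty$. Let $X,Y$ be the ultrapowers of $E_1,E_2$ along a free ultrafilter on $\mathbb N$. There are maps $T:X\to Y$ and $S:Y\to X$ with*
$$T0=0,\qquad S0=0,\qquad\operatorname{Lip}(T)\le1,\qquad\operatorname{Lip}(S)\le\Gamma,$$
*such that $ST$ fixes every term of a bounded 1-separated sequence.*

**Proof.** Fix $m$. By Lemma 2 and rescaling, choose $T':E_1\to E_2$ and $S':E_2\to E_1$, with Lipschitz constants at most $1$ and $\Gamma+1/m$, such that $R=S'T'$ has bounded range and no fixed point. By Lemma 7 there are $\lambda\in[0,1]$ and a bounded set $A$ with $\chi((I-\lambda R)A)<\chi(A)/m$.

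Write $\chi(A)=2\rho>0$. Split $A$ into finitely many sets of diameter at most $6\rho$ whose images under $I-\lambda R$ have diameter at most $4\rho/m$. One of these sets has $\chi=2\rho$, and so contains a $\rho$-separated sequence $(a_k)$. Put $x_k^m=(a_k-a_1)/\rho$ and
$$T_mx=\frac{T'(a_1+\rho x)-T'a_1}{\rho},\qquad S_my=\lambda\,\frac{S'(T'a_1+\rho y)-Ra_1}{\rho}.$$
Then $(x_k^m)_k$ is 1-separated, $\|x_k^m\|\le6$, and $\|S_mT_mx_k^m-x_k^m\|\le4/m$. The maps and points induced on the ultrapowers have the stated properties. ∎

We shall use four published facts.

- **(F1)** An ultrapower of an $L_p$-space is an $L_p$-space [8].
- **(F2)** A nonempty fixed point set of a nonexpansive self-map of a uniformly convex Banach space is closed and convex, and is a nonexpansive retract of the space [3].
- **(F3)** If a closed subspace of a reflexive Banach space is a nonexpansive retract, then it is the range of a contractive linear projection [13].
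- **(F4)** The range of a contractive linear projection on an $L_p$-space is isometric to an $L_p$-space [15].

### 4.2. Existence of solution beyond gain one

**Theorem 4.** *Let $1<p,q<\infty$, and let $L_p(\mu)$ and $L_q(\nu)$ be infinite-dimensional. Then $\Gamma(L_p(\mu),L_q(\nu))=1$ if and only if $p=q$.*

**Proof.** For $p=q$, use (9). Conversely, let $\Gamma=1$, and take $T,S$ from Lemma 8. Both are nonexpansive. Let $K\subset X$ and $K'\subset Y$ be the fixed point sets of $ST$ and $TS$. They contain $0$. By (F1) and (F2), they are convex nonexpansive retracts.

The map $T$ is an isometry of $K$ onto $K'$, with inverse $S$. It is affine because $Y$ is strictly convex. The span of $K$ is $\bigcup_{t>0}t(K-K)$. Hence $T|_K$ extends to a linear isometry between the closed spans $Z$ and $Z'$ of $K$ and $K'$. These spaces are infinite-dimensional, since $K$ contains a bounded separated sequence.

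We claim that $Z$ is a nonexpansive retract of $X$. Let $\pi$ be a nonexpansive retraction onto $K$, and let $\Phi$ be a finite subset of $\operatorname{span}K$. Choose a finite subset of $K$ that contains $0$ and whose span contains $\Phi$. Let $a$ be a relative interior point of its convex hull. For large $t$ we have $a+\Phi/t\subset K$. The map
$$\pi_\Phi(x)=t\big(\pi(a+x/t)-a\big)$$
is then nonexpansive, takes values in $Z$, and fixes $\Phi\cup\{0\}$. Take the pointwise weak limit along an ultrafilter refining the order filter of the finite sets $\Phi$. This limit is a nonexpansive retraction onto $Z$, as claimed.

By (F3) and (F4), $Z$ is isometric to an $L_p$-space. In the same way, $Z'$ is isometric to an $L_q$-space. An infinite-dimensional $L_p$-space has optimal type $\min\{p,2\}$ and optimal cotype $\max\{p,2\}$. Hence $p=q$. ∎

By Theorem 3, $\Gamma(\ell_2,\ell_q)-1$ has order $|q-2|$ near $q=2$. Replacing $\ell_q$ by $L_q[0,1]$ changes this order.

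**Theorem 5.** *There are absolute constants $c,C>0$ such that, for all $1<q<\infty$,*
$$c\Big(\frac1q-\frac12\Big)^2\le\Gamma(\ell_2,L_q[0,1])-1\le C\Big(\frac1q-\frac12\Big)^2 .$$

**Proof.** Write $u=1/q-1/2$ and $\Gamma=\Gamma(\ell_2,L_q[0,1])$.

*Upper bound.* Let $(g_k)$ be independent standard Gaussian variables on $[0,1]$. The classical embedding $G_q:\ell_2\to L_q$, $e_k\mapsto g_k$, has norm $\|g_1\|_q$, and $G_{q'}^*G_q=I$. By (9) and Lemma 2, there is a $(1+\varepsilon)$-Lipschitz self-map $R$ of $\ell_2$ with bounded range and no fixed point. Applying Lemma 2 to $G_q$ and $RG_{q'}^*$ gives
$$\Gamma\le\|g_1\|_q\|g_1\|_{q'}.$$
The right side is a smooth even function of $u$ and equals 1 at $u=0$. This proves the bound for $|u|\le1/4$. For $|u|>1/4$ use (9).

*Lower bound.* We linearize the factorization, in the spirit of [9], and then use a standard averaging over rotations.

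In Lemma 8 the space $X$ is now a Hilbert space. By Ramsey's theorem, $ST$ fixes the vertices $a_1,a_2,a_3$ of a triangle that is as nearly equilateral as we wish. Conjugating by a translation and a dilation, we may assume that its incircle has centre $0$ and radius 2, and that $|a_i|\le5$.

Identify the plane of the triangle with $\mathbb R^2$. Restrict $T$ to this plane, and follow $S$ by the orthogonal projection onto it. Then $R=ST:\mathbb R^2\to\mathbb R^2$ is $\Gamma$-Lipschitz and fixes each $a_i$.

For $|x|=1$, expanding $|Rx-a_i|^2\le\Gamma^2|x-a_i|^2$ gives
$$\langle Rx-x,x-a_i\rangle\le18(\Gamma^2-1).$$
Since $2x$ is a convex combination of the $a_i$, we obtain
$$\langle Rx,x\rangle\ge1-18(\Gamma^2-1)\qquad(|x|=1). \tag{10}$$

The image of the closed unit disc under $T$ is compact. On this image, the identity of the $L_q$-space $Y$ is uniformly approximable by finite-rank averaging projections. These have norm one, and their ranges are isometric to spaces $\ell_q^N$. Compose $T$ with such a projection, restrict $S$ to its range, and mollify both maps. The Lipschitz constants do not increase, and (10) holds up to an arbitrarily small error.

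For the resulting smooth maps, $\operatorname{div}R=\operatorname{tr}(VU)$ at each point, where $\|U:\ell_2^2\to\ell_q^N\|\le1$ and $\|V:\ell_q^N\to\ell_2^2\|\le\Gamma$. Let $U_j$ be the rows of $U$ and $V_j$ the columns of $V$. Put
$$\kappa_s=\Big(\frac1{2\pi}\int_0^{2\pi}|\cos t|^s\,dt\Big)^{1/s}.$$
Averaging $\|U\xi\|_q^q$ and $\|V^*\xi\|_{q'}^{q'}$ over the unit circle gives
$$\Big(\sum_j|U_j|^q\Big)^{1/q}\le\frac1{\kappa_q},\qquad\Big(\sum_j|V_j|^{q'}\Big)^{1/q'}\le\frac\Gamma{\kappa_{q'}}.$$
By Hölder's inequality, $\operatorname{div}R=\sum_j\langle U_j,V_j\rangle\le\Gamma/(\kappa_q\kappa_{q'})$. The divergence theorem on the unit disc and (10) now yield
$$2\kappa_q\kappa_{q'}\big(1-18(\Gamma^2-1)\big)\le\Gamma. \tag{11}$$

The function $t\mapsto\log\kappa_{1/t}$ is smooth and convex on $(0,1)$. Its second derivative at $1/2$ is positive, being 8 times the variance of $\log|\cos|$ under the density proportional to $\cos^2$. Hence $\log(2\kappa_q\kappa_{q'})$ is an even convex function of $u$ that vanishes at $0$ and has positive second derivative there.

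It follows that $2\kappa_q\kappa_{q'}\ge1+c'u^2$ for $|u|<1/2$, with $c'>0$ absolute. If $\Gamma^2-1\le1/36$, then (11) gives
$$c'u^2/2\le\Gamma-1+18(\Gamma^2-1)\le40(\Gamma-1).$$
Otherwise $\Gamma-1$ exceeds an absolute positive constant. In both cases $\Gamma-1\ge cu^2$. ∎

## 5. Conclusion

Under bounded coupling, the restriction $\gamma<1$ behind the existence theorem of [11] has the correct threshold for two infinite-dimensional reflexive Lebesgue spaces only when their exponents agree. For $\ell_p$ and $\ell_q$ with $p<q$, the threshold rises by an amount comparable to $1-p/q$, and the ratio of the two tends to 1 as $p\to\infty$. Above the explicit bound $\Lambda_+(p,q)$, even approximate solvability can fail.

We have not determined the exact value of $\Gamma(\ell_p,\ell_q)$ for fixed $p<q$, nor the order of $\Gamma(L_p[0,1],L_q[0,1])-1$ when neither exponent is 2. The existence proofs are topological and do not supply a convergent iteration for gains above 1.
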